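# Brunn's theorem for the distance to a "far enough" point over an intersection of hyper-disks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We slice an intersection of hyper-disks of radius $R$ in $\mathbb R^n$ by concentric spheres, or more generally by the level sets of the distance to a convex set. We prove that beyond distance $R$ the $(n-1)$-th root of the area of the slice is concave, exactly as for parallel hyperplanes. Next we consider the non-convex part of the intersection lying at distance at least $r$. For $r>R$ it fills at least the fraction $1-R/r$ of its convex hull, in every dimension, and for $r\ge R$ its volume can be approximated in randomized polynomial time. The threshold $R$, the exponent and the fraction are all sharp.

## 1. Introduction

In this paper we measure the part of an intersection of hyper-disks (closed balls) that lies outside another hyper-disk. Let $\mathcal C_1$ be an intersection of hyper-disks of radius $R$. Costandin, Gavrea and Costandin [6] reduced the maximization of $\|x-c\|$ over $\mathcal C_1$ to convex minimization when $c$ is at distance more than $R$ from $\mathcal C_1$. Xia, Yang and Wang [17] proved that a convex relaxation is exact whenever $c$ lies outside the convex hull of the centers, and that the general problem is NP-hard; see also [5]. For maximization, then, the distance to a far enough point behaves like a linear function. We ask whether it also does so with respect to volume.

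For a linear function the basic fact is Brunn's theorem: the $(n-1)$-th root of the area of parallel sections of a convex body is concave [13]. We prove the same statement for spherical sections of $\mathcal C_1$, and the threshold of [6] turns out to be exactly the right one. The point $c$ may be replaced by any closed convex set. Intersections of congruent balls are studied in [1, 16], and Brunn–Minkowski inequalities inside a fixed curved manifold in [4, 11], but we know of no earlier result of this kind. We borrow the use of a Neumann problem from Kolesnikov and Milman [11], who extended an inequality of Colesanti [3]. Here the manifold itself moves, and we must control the curvature terms produced by its motion.

Next we compute the volume of the far part of $\mathcal C_1$. Subtracting two estimates for convex bodies [7] does not work, because the difference can be exponentially smaller than either term. There are samplers for star-shaped bodies with a large kernel [2], and for bodies satisfying isoperimetry and a volume growth condition [15]. The growth bound given in [15] for a difference of sets contains the ratio of the volume of the whole to that of the remainder. Our running time is polynomial even when this ratio is exponential.

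Throughout, $n\ge2$, $d(\cdot,\cdot)$ is the Euclidean distance, $\overline B(u,r)$ is the closed ball of center $u$ and radius $r$, and $\sigma$ is the $(n-1)$-dimensional Hausdorff measure.

### 1.1. Domains of interest

Let $c^1,\dots,c^m\in\mathbb R^n$ and $R>0$, and let $\mathcal M\subseteq\mathbb R^n$ be non-empty, closed and convex. The setting of [6] is $\mathcal M=\{c\}$. Put
$$g(x)=\max_k\|x-c^k\|^2,\qquad \mathcal C_1=\{g\le R^2\},\qquad \varphi(x)=d(x,\mathcal M).$$
We assume $\mathcal C_1\ne\emptyset$ and write $\varphi(\mathcal C_1)=[\underline\rho,\overline\rho]$. For $\rho,r>0$ define
$$\Sigma_\rho=\{\varphi=\rho\},\qquad A(\rho)=\sigma(\mathcal C_1\cap\Sigma_\rho),\qquad \mathcal D_r=\{x\in\mathcal C_1\mid\varphi(x)\ge r\}.$$

Let $p(x)$ be the projection of $x$ onto $\mathcal M$. The function $\varphi$ is convex and 1-Lipschitz. Outside $\mathcal M$ it is $C^1$, with unit gradient $w(x)=(x-p(x))/\varphi(x)$, and $\varphi(p(x)+tw(x))=t$ for all $t\ge0$. The coarea formula gives
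$$\operatorname{vol}(\mathcal D_r)=\int_r^\infty A(\rho)\,d\rho. \tag{1.1}$$
The projection onto the convex set $\{\varphi\le s\}$ is 1-Lipschitz. Hence, for $0<s\le t$, $U\subseteq\Sigma_s$ and $U'\subseteq\Sigma_t$,
$$x+(t-s)w(x)\in U'\ \ \forall x\in U\quad\Longrightarrow\quad\sigma(U)\le\sigma(U'). \tag{1.2}$$

## 2. Main results

We first prove the concavity theorem. We then compare $\mathcal D_r$ with a convex set, and finally combine the two into an algorithm.

### 2.1. Concavity of the slices

Call a convex body $K$ *$R$-round* if its boundary is $C^\infty$ and, at each $x\in\partial K$, the outer unit normal $N=N(x)$ satisfies
$$\|y-x\|^2+2R\,N^T(y-x)\le0\qquad\forall y\in K. \tag{2.1}$$
For such a body put
$$\Omega_\rho=K\cap\Sigma_\rho,\qquad A_K(\rho)=\sigma(\Omega_\rho),\qquad I=\Big(\max\{R,\min_K\varphi\},\ \max_K\varphi\Big).$$
The next three lemmas concern an $R$-round body $K$ with $I\neq\emptyset$.

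**Lemma 2.1.**

1. *If $x\in\partial K$ and $\varphi(x)\in I$, then $N(x)\ne\pm w(x)$.*
2. *Suppose $\mathcal M$ is a convex body with $C^\infty$ boundary, and let $\rho\in I$. Then $\Omega_\rho$ is a compact connected smooth manifold with boundary. There is a diffeomorphism $K\cap\varphi^{-1}(I)\to\Omega_\rho\times I$ whose second coordinate is $\varphi$.*

*Proof.* If $N=-w$ at $x$, convexity gives $\varphi(y)\ge\varphi(x)-N^T(y-x)\ge\varphi(x)$ on $K$, so $x$ is a minimizer. If $N=w$ at $x$ and $V=\varphi(x)>R$, then $x-VN\in\mathcal M$. By (2.1), for $y\in K$,
$$\varphi(y)^2\le\|y-x+VN\|^2\le V^2-(V/R-1)\|y-x\|^2, \tag{2.2}$$
so $x$ is a maximizer. This proves part 1.

In part 2, $\varphi$ is $C^\infty$ outside $\mathcal M$. By part 1, the proper map $\varphi:K\cap\varphi^{-1}(I)\to I$ and its restriction to the boundary are both submersions. Ehresmann's theorem gives the diffeomorphism. It remains to find one connected slice.

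Let $x^\star$ maximize $\varphi$ on $K$, with value $V>R$. Then $x^\star\in\partial K$ and $N=w$ there. So (2.2) holds at $x^\star$, and $\Omega_\rho$ shrinks to $x^\star$ as $\rho\uparrow V$. Near $x^\star$ use the coordinates $(\xi,\varphi)$, where $\xi$ is the orthogonal projection of $x-x^\star$ onto $N^\perp$. Locally $K=\{\varphi\le\psi(\xi)\}$, with $\psi$ smooth and $\psi(0)=V$. By (2.2),
$$\psi(\xi)^2\le V^2-(V/R-1)\|\xi\|^2 .$$
Thus the Hessian of $\psi$ at $0$ is negative definite, and $\psi$ is concave near $0$. For $\rho$ close to $V$, the slice $\Omega_\rho$ is therefore diffeomorphic to the convex set $\{\psi\ge\rho\}$. ∎

**Lemma 2.2.** *If $\mathcal M$ is a convex body with $C^\infty$ boundary, then $A_K^{1/(n-1)}$ is concave on $I$.*

*Proof.* By Lemma 2.1, $A_K$ is smooth and positive on $I$. Fix $\rho\in I$ and write $\Omega=\Omega_\rho$. The Hessian of $\varphi$ annihilates $w$. Let $S$ be its restriction to the tangent space of $\Omega$, and let $H=\operatorname{tr}S$. The function $\varphi$ is convex, and $\varphi\le\|\cdot-p(x)\|$ with equality at $x$. Therefore
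$$0\preceq S\preceq\rho^{-1}\mathrm{Id},\qquad S^2\preceq HS. \tag{2.3}$$
Let $\nu$ be the outer unit conormal of $\partial\Omega$ in $\Sigma_\rho$. Along $\partial\Omega$ we have $N=\alpha w+\beta\nu$, with $|\alpha|\le1$ and, by Lemma 2.1, $\beta>0$.

*Choice of a variation.* Consider the Neumann problem
$$\Delta_\Omega u=\mu-H\ \text{ in }\Omega,\qquad\partial_\nu u=-\alpha/\beta\ \text{ on }\partial\Omega,$$
where the constant $\mu$ is defined by $\int_\Omega(\mu-H)=-\int_{\partial\Omega}\alpha/\beta$. This is the compatibility condition. Since $\Omega$ is connected, there is a solution $u$, smooth up to the boundary [14, Chapter 5]. Put
$$Y=\nabla_\Omega u,\qquad X=w+Y.$$
Then $w^TX=1$ on $\Omega$ and $N^TX=0$ on $\partial\Omega$. In the product coordinates of Lemma 2.1 this means that $X=(X',1)$, with $X'$ tangent to $\partial\Omega$ along $\partial\Omega$. The flow of this field gives diffeomorphisms $\Phi_t:\Omega\to\Omega_{\rho+t}$ of the form
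$$\Phi_t(x)=x+tX+\tfrac{t^2}2Z+O(t^3),$$
for a smooth field $Z$. Differentiating $\varphi(\Phi_t(x))=\rho+t$ twice gives
$$w^TZ=-Y^TSY. \tag{2.4}$$
For $x\in\partial\Omega$, inserting $y=\Phi_t(x)$ in (2.1) gives $N^TZ\le-\|X\|^2/R$. Hence, by (2.3), (2.4) and $\rho>R$,
$$\beta\,\nu^TZ=N^TZ+\alpha\,Y^TSY\le-\frac{1+\|Y\|^2}R+\frac{\|Y\|^2}\rho<0. \tag{2.5}$$

*The Jacobian.* The operator $W=S+\nabla_\Omega^2u$ is symmetric with trace $\mu$. In an orthonormal tangent frame $e_1,\dots,e_{n-1}$ we have
$$\partial_iX=We_i-(e_i^TSY)\,w.$$
The Gram matrix of the vectors $\partial_i\Phi_t$ is therefore $\mathrm{Id}+2tW+t^2Q+O(t^3)$, where
$$\operatorname{tr}Q=\operatorname{tr}W^2+\|SY\|^2+\operatorname{div}_\Omega Z,\qquad \operatorname{div}_\Omega Z=\sum_ie_i^T\partial_iZ .$$
So the Jacobian $J_t$ of $\Phi_t$ satisfies
$$\log J_t=t\mu+\tfrac{t^2}2\big(-\operatorname{tr}W^2+\|SY\|^2+\operatorname{div}_\Omega Z\big)+O(t^3).$$
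We have $A_K(\rho+t)=\int_\Omega J_t$. The divergence theorem on $\Omega$ reads
$$\int_\Omega\operatorname{div}_\Omega Z=\int_\Omega H\,w^TZ+\int_{\partial\Omega}\nu^TZ.$$
Using (2.4), we obtain $A_K'(\rho)=\mu A_K(\rho)$ and
$$A_K''(\rho)=\int_\Omega\big(\mu^2-\operatorname{tr}W^2\big)+\int_\Omega Y^T(S^2-HS)Y+\int_{\partial\Omega}\nu^TZ .$$
The last two terms are non-positive by (2.3) and (2.5). Also $\operatorname{tr}W^2\ge\mu^2/(n-1)$. Thus
$$A_K''\le\frac{n-2}{n-1}\,\frac{(A_K')^2}{A_K},$$
which is the inequality $\big(A_K^{1/(n-1)}\big)''\le0$. ∎

**Lemma 2.3.** *The conclusion of Lemma 2.2 holds for every non-empty closed convex set $\mathcal M$.*

*Proof.* Intersecting $\mathcal M$ with a large ball does not change $\varphi$ near $K$, so assume $\mathcal M$ compact. Choose convex bodies $\mathcal M_j$ with $C^\infty$ boundary that converge to $\mathcal M$ in the Hausdorff metric [13, Section 3.4]. Their distance functions converge uniformly, so each $\rho\in I$ lies in the corresponding interval $I_j$ for large $j$.

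The restriction of $\sigma$ to the boundary of a convex body with interior points depends weakly continuously on the body [13, Section 4.2]. Apply this to $\mathcal M_j+\overline B(0,\rho)$. By Lemma 2.1(1), the $C^1$ hypersurfaces $\partial K$ and $\Sigma_\rho$ are transversal, so $\sigma(\partial K\cap\Sigma_\rho)=0$. Hence the slice areas for $\mathcal M_j$ converge to $A_K(\rho)$. Concavity passes to pointwise limits. ∎

We can now prove the **main result**.

**Theorem 2.4.** *The function $A^{1/(n-1)}$ is concave on $[\underline\rho,\overline\rho]\cap(R,\infty)$. In particular, if $d(\mathcal M,\mathcal C_1)>R$, it is concave on all of $[\underline\rho,\overline\rho]$.*

*Proof.* For $\epsilon>0$ let
$$g_\epsilon(x)=\epsilon\log\sum_ke^{\|x-c^k\|^2/\epsilon},\qquad R_\epsilon^2=R^2+\epsilon\log(2m),\qquad K_\epsilon=\{g_\epsilon\le R_\epsilon^2\}.$$
Since $g\le g_\epsilon\le g+\epsilon\log m$,
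$$\mathcal C_1\subseteq\{g_\epsilon<R_\epsilon^2\}\subseteq K_\epsilon\subseteq\{g\le R_\epsilon^2\}. \tag{2.6}$$
The function $g_\epsilon-\|\cdot\|^2$ is convex, being a log-sum-exp of affine functions. By (2.6), $R_\epsilon^2$ is not the minimum of $g_\epsilon$, so $\partial K_\epsilon$ is smooth. The gradient $\nabla g_\epsilon(x)$ is a convex combination of the vectors $2(x-c^k)$, so its norm is at most $2R_\epsilon$ on $K_\epsilon$. For $x\in\partial K_\epsilon$ and $y\in K_\epsilon$ we have $N^T(y-x)\le0$, and hence
$$0\ge g_\epsilon(y)-g_\epsilon(x)\ge\|\nabla g_\epsilon(x)\|\,N^T(y-x)+\|y-x\|^2\ge2R_\epsilon N^T(y-x)+\|y-x\|^2.$$
Thus $K_\epsilon$ is $R_\epsilon$-round.

Let $\rho\in[\underline\rho,\overline\rho]$ with $\rho>R$. Then $\Sigma_\rho$ meets the interior of $K_\epsilon$, so $\rho$ lies strictly between the extreme values of $\varphi$ on $K_\epsilon$. For small $\epsilon$ we also have $\rho>R_\epsilon$, so $\rho$ lies in the interval on which Lemma 2.3 applies to $K_\epsilon$. By (2.6), $A_{K_\epsilon}(\rho)\to A(\rho)$ as $\epsilon\downarrow0$, and concavity passes to the limit. ∎

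**Remark 2.5.** By decreasing limits the theorem extends to infinite intersections. Taking a distant half-space for $\mathcal M$ and letting $R\to\infty$ recovers Brunn's theorem.

The exponent is optimal already for $\mathcal M=\{c\}$. Let $x^0$ be a vertex of $\mathcal C_1$ at which exactly $n$ spheres meet with independent normals. Let $c-x^0$ be interior to the normal cone at $x^0$, with $\|c-x^0\|>R$. Then $\varphi(x)-\underline\rho\ge\gamma\|x-x^0\|$ on $\mathcal C_1$ for some $\gamma>0$. So $A(\rho)=O((\rho-\underline\rho)^{n-1})$, and no larger power of $A$ is concave.

The threshold is optimal too, even if the exponent is lowered.

**Proposition 2.6.** *For every $n\ge2$ and $\lambda\in(0,1)$ there are $\mathcal C_1$ and $\mathcal M=\{c\}$ with $d(c,\mathcal C_1)\ge\lambda R$ such that $A$ is not log-concave on $(\underline\rho,\overline\rho)$.*

*Proof.* Let $c=0$, let $e$ be a unit vector, and put $\mathcal B=\overline B((1+\lambda)Re,R)$. Fix $\rho_1\in(\lambda R,R)$, so that $\rho_1e\in\operatorname{int}\mathcal B$. Choose a closed cap $U$ of the unit sphere with $\sigma(U)>0$, $e\notin U$ and $\rho_1U\subset\operatorname{int}\mathcal B$. Let
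$$K=\mathcal B\cap\bigcap_{u\in U}\overline B\big(-(R-\rho_1)u,\,R\big).$$
The ball indexed by $u$ contains $\overline B(0,\rho_1)$ and excludes $\rho u$ for all $\rho>\rho_1$. Hence $K$ and $\mathcal B$ have the same slices for $\rho\le\rho_1$, while for $\rho$ slightly above $\rho_1$,
$$\sigma(K\cap\Sigma_\rho)\le\sigma(\mathcal B\cap\Sigma_\rho)-\rho^{n-1}\sigma(U).$$
So the slice area of $K$ jumps at $\rho_1$. It is positive near $\rho_1$, because $e\notin U$ implies $\rho_1e\in\operatorname{int}K$. It is therefore not log-concave near $\rho_1$.

Now replace $U$ by the first $j$ terms of a dense sequence in $U$. The resulting finite intersections decrease to $K$, so their slice areas converge pointwise to that of $K$. One of them must fail to be log-concave. ∎

### 2.2. Comparison with a convex set

The function
$$F(x)=g(x)-\varphi(x)^2=\max_{k,\ y\in\mathcal M}\big(\|x-c^k\|^2-\|x-y\|^2\big) \tag{2.7}$$
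is a maximum of affine functions. So the sets
$$\mathcal P_r=\{F\le R^2-r^2\},\qquad\mathcal E_r=\mathcal C_1\cap\mathcal P_r$$
are convex. Directly from the definitions,
$$\mathcal D_r\subseteq\mathcal E_r,\qquad\mathcal P_r\cap\Sigma_r=\mathcal C_1\cap\Sigma_r .$$
For $\mathcal M=\{c\}$, the set $\mathcal P_r$ is the polyhedron used in [5], and $\mathcal E_r=\{G\le0\}$ for the test function $G$ of [6]. We show that $\mathcal E_r$ controls the volume of $\mathcal D_r$ as well as its emptiness.

**Lemma 2.7.** *Let $r>R$ and $x\in\mathcal P_r$. Then $x\notin\mathcal M$, and:*

1. *$x+tw(x)\in\mathcal P_r$ for all $t\ge0$;*
2. *if $\varphi(x)=r-s$ with $s\ge0$, then $\overline B(x,rs/R)\subseteq\mathcal C_1$.*

*Proof.* We have $\varphi(x)^2\ge r^2-R^2>0$. For each $k$, the function $t\mapsto\|p(x)+tw(x)-c^k\|^2-t^2$ is affine. It is non-negative at $t=0$ and negative at $t=\varphi(x)$, so it is decreasing. This proves part 1.

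In part 2 we have $0\le g(x)\le R^2-2rs+s^2$. Since $s\le r$, this gives $rs\le R^2$. Since $r>R$, it also gives $g(x)\le(R-rs/R)^2$. So $\|x-c^k\|\le R-rs/R$ for every $k$. ∎

**Theorem 2.8.** *Let $r>R$. Then $\mathcal D_r=\emptyset$ if and only if $\mathcal E_r=\emptyset$, and*
$$\operatorname{vol}(\mathcal D_r)\ge\Big(1-\frac Rr\Big)\operatorname{vol}(\mathcal E_r)\ge\Big(1-\frac Rr\Big)\operatorname{vol}(\operatorname{conv}\mathcal D_r).$$
*The constant is optimal in every dimension, also for the convex hull.*

*Proof.* Put $\kappa=r/R-1$. A point $x\in\mathcal E_r\setminus\mathcal D_r$ has $\varphi(x)=r-s$ with $0<s<r$. By Lemma 2.7(2),
$$x+(rs/R)\,w(x)\in\mathcal C_1\cap\Sigma_{r+\kappa s}\subseteq\mathcal D_r .$$
This proves the first claim. By (1.2) it also gives $\sigma(\mathcal E_r\cap\Sigma_{r-s})\le A(r+\kappa s)$. Integrating over $s$ yields $\operatorname{vol}(\mathcal E_r\setminus\mathcal D_r)\le\operatorname{vol}(\mathcal D_r)/\kappa$, which is the first inequality. The second holds because $\mathcal E_r$ is convex.

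For optimality take $\mathcal M=\{0\}$, $m=1$ and $\|c^1\|=r-R+h$, with $h\downarrow0$. The two spheres meet in a sphere of radius $\ell\to0$. The set $\mathcal E_r=\operatorname{conv}\mathcal D_r$ is the cap of the small ball with base radius $\ell$. Up to a null set, $\mathcal E_r\setminus\mathcal D_r$ is the cap of the large ball with the same base. Their volumes are asymptotic to $\gamma_n\ell^{n+1}/R$ and $\gamma_n\ell^{n+1}/r$, with the same constant $\gamma_n>0$. ∎

The first claim of the theorem implies
$$\overline\rho^{\,2}=R^2-\min_{\mathcal C_1}F\qquad\text{whenever }\overline\rho>R. \tag{2.8}$$

**Remark 2.9.** A uniform point of $\mathcal D_r$ can be drawn by rejection from the convex set $\mathcal E_r$, using at most $r/(r-R)$ trials on average. This bound degenerates as $r\downarrow R$. The algorithm below uses Theorem 2.4 to reach $r=R$.

### 2.3. Complexity analysis

Assume now that $c^k$, $R$ and $r$ are rational, and that $\mathcal M$ is a polyhedron given by rational inequalities, for example a point. As usual in volume computation, the input includes an inner radius: a rational $\eta>0$, written in binary, such that
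$$\mathcal D_r\text{ is empty or contains a closed ball of radius }\eta. \tag{2.9}$$
The center of this ball is not given.

The projection $p(x)$ is computable in polynomial time [12]. With (2.7), this gives separation oracles for the sublevel sets of $g$, $\varphi$ and $F$. We use two standard facts about a convex set that has such an oracle, lies in a known ball, and has volume at least a known $v_0>0$.

- The ellipsoid method finds a point of the set and minimizes convex functions over it. The time is polynomial in the input length, $\log(1/v_0)$ and the number of digits required [9].
- After ellipsoidal rounding [9], the volume can be estimated to relative error $\delta$ in randomized time polynomial in the input length, $\log(1/v_0)$ and $1/\delta$ [7].

The next lemma expresses the area of a curved slice through volumes of convex sets.

**Lemma 2.10.** *Fix $\rho>R$ and let $v(s)=\operatorname{vol}(\mathcal P_\rho\cap\{\varphi\le s\})$. Suppose $v(\rho)>0$, and put $q(h)=1-v(\rho-h)/v(\rho)$ for $h\ge0$. Then $q$ is concave and*
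$$q(h)\le\frac{h\,A(\rho)}{v(\rho)}\le-\log(1-q(h)).$$

*Proof.* The sets are bounded, since $g\le R^2-\rho^2+s^2$ on them. By Lemma 2.7(1) and (1.2), the function $a(s)=\sigma(\mathcal P_\rho\cap\Sigma_s)$ is non-decreasing. Also $a(\rho)=A(\rho)$. So $v(s)=\int_0^sa$, which vanishes for $s\le0$, is convex. Its one-sided derivatives satisfy $v_-'(\rho)\le A(\rho)\le v_+'(\rho)$.

Since $\mathcal P_\rho$ and $\varphi$ are convex, the Brunn–Minkowski inequality shows that $v$ is also log-concave. Hence $v_+'(\rho)\le v_-'(\rho)$, and so $v'(\rho)=A(\rho)$. Convexity and log-concavity now give
$$v(\rho)-hA(\rho)\le v(\rho-h)\le v(\rho)\,e^{-hA(\rho)/v(\rho)}. \qquad∎$$

**Theorem 2.11.** *Suppose $r\ge R$ and (2.9) holds. A randomized algorithm computes $\operatorname{vol}(\mathcal D_r)$ to relative error $\epsilon\in(0,1)$, with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$.*

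*Proof.* Let $\delta\le1/10$ be a sufficiently small constant multiple of $\epsilon$.

*Step 1: emptiness.* If $\overline B(x^0,\eta)\subseteq\mathcal D_r$, then
$$\overline B\big(x^0+\tfrac{2\eta}3w(x^0),\tfrac\eta3\big)\subseteq\mathcal D_{r+\eta/3}\subseteq\mathcal E_{r+\eta/3}.$$
If $\mathcal D_r$ is empty, then so is $\mathcal E_{r+\eta/3}$, by Theorem 2.8. The ellipsoid method distinguishes these cases. In the second we return $0$, so assume the first.

*Step 2: quadrature.* We have $\varphi(\mathcal D_r)=[r_0,\overline\rho]$, where $r_0=\max\{r,\underline\rho\}$. The length $L$ of this interval is at least $\eta$. Both ends can be approximated by convex minimization over $\mathcal C_1$, using (2.8) for $\overline\rho$.

Divide the interval into $T=\lceil n/\delta\rceil$ equal parts. Polynomially many digits of the ends suffice to compute $L$ to relative error $\delta$ and to pick a rational $\rho_j$ in the middle third of each part.

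Let $A^*$ be the supremum of $A$ on $(r_0,\overline\rho)$. By Theorem 2.4, $A$ is unimodal there, so its total variation is at most $2A^*$. Comparing the concave function $A^{1/(n-1)}$ with a tent function and using (1.1) gives $\operatorname{vol}(\mathcal D_r)\ge LA^*/n$. Therefore
$$\Big|\frac LT\sum_{j=1}^TA(\rho_j)-\operatorname{vol}(\mathcal D_r)\Big|\le\frac{2LA^*}T\le2\delta\operatorname{vol}(\mathcal D_r).$$
It remains to estimate $A(\rho)$ for each $\rho=\rho_j$. Such a $\rho$ is at distance at least $\tau=\eta/(3T)$ from both ends.

*Step 3: an inner ball.* Choose $y\in\mathcal C_1$ with $\varphi(y)\in\{r_0,\overline\rho\}$ such that the segment $[x^0,y]$ contains a point $z\in\Sigma_\rho$. Then $\|z-y\|\ge\tau$ and $\|x^0-y\|\le2R$. By convexity, $\overline B(z,\eta_1)\subseteq\mathcal C_1$ with $\eta_1=\eta\tau/(2R)$.

Put $\theta=R\eta_1/(8\rho)$ and $z'=z-\theta w(z)$. Every $x\in\overline B(z',\theta)$ satisfies $\rho-2\theta\le\varphi(x)\le\rho$ and $\|x-z\|\le\eta_1/2$. Hence
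$$F(x)\le(R-\eta_1/2)^2-(\rho-2\theta)^2\le R^2-\tfrac12R\eta_1-\rho^2+4\theta\rho=R^2-\rho^2.$$
So $\mathcal P_\rho\cap\{\varphi\le\rho\}$ contains $\overline B(z',\theta)$. It lies in $\overline B(c^1,R)$, and $\theta$ is a known rational number of polynomial length. Since $\varphi(z')=\rho-\theta$, contracting this set towards $z'$ shows that $v(\rho-h)\ge(1-h/\theta)^nv(\rho)$ for $h\le\theta$. In particular $q(h_0)\le\delta$ for $h_0=\delta\theta/n$.

*Step 4: the area.* For $h=h_0,2h_0,4h_0,\dots$, estimate $v(\rho)$ and $v(\rho-h)$ accurately enough to obtain $\hat q$ with $|\hat q-q(h)|\le\delta^2$. Stop as soon as $\hat q\ge\delta$.

Concavity gives $q(2h)\le2q(h)$, so every $h$ examined has $q(h)\le3\delta$. Every convex set examined thus has volume at least $v(\rho)/2$, and each estimate takes polynomial time. Since $q(h)=1$ for $h\ge\rho$, there are $O(\log(\rho/h_0))$ rounds.

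At the last round $\delta-\delta^2\le q(h)\le3\delta$. Lemma 2.10 then gives
$$A(\rho)=(1+O(\delta))\,\hat q\,v(\rho)/h.$$
Together with Step 2, the total relative error is $O(\delta)$. There are polynomially many volume estimates, and taking medians of repeated runs makes all of them correct with probability at least $3/4$. ∎

The condition $r\ge R$ cannot be relaxed. The following reduction uses a cube inscribed in a sphere, as do those of [17, 5], but keeps the ratio $r/R$ fixed.

**Proposition 2.12.** *Fix a rational $\lambda\in(0,1)$. For $\mathcal M=\{0\}$, $R=1$ and $r=\lambda$, deciding whether $\mathcal D_r=\emptyset$ is NP-hard, even under (2.9). So Theorem 2.11 does not extend to $r=\lambda R$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Take an instance of Set Splitting on $\{1,\dots,n\}$ with sets of size two or three [8, problem SP4]. It asks for a two-coloring with no monochromatic set. Put $\ell=\lambda/\sqrt n$. For $\|x\|=\lambda$ and $t>0$,
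$$x\in\overline B(-ta,1)\iff a^Tx\le b:=\frac{1-\lambda^2-t^2\|a\|^2}{2t}.$$
The number $b$ decreases continuously from $+\infty$ to $-\infty$ as $t$ grows. We use the following balls, finding a suitable rational $t$ by bisection:

- for $a=\pm e_i$, we require $1+\frac1{40n}\le b/\ell\le1+\frac1{20n}$;
- for $a$ equal to plus or minus the indicator vector of a given set, we require $1.2\le b/\ell\le1.5$.

Since $b>0$, we have $t\|a\|<1$, so $0\in\mathcal C_1$. Also $1-\lambda^2=2tb+t^2\|a\|^2\le6t$. Thus $t$ is bounded away from $0$, and the bisection takes polynomial time.

If $\mathcal D_r\ne\emptyset$, then by convexity some $x\in\mathcal C_1$ has norm $\lambda$. For each $i$,
$$x_i^2\ge\ell^2\Big(n-(n-1)\big(1+\tfrac1{20n}\big)^2\Big)\ge0.81\,\ell^2 .$$
Color $i$ by the sign of $x_i$. A monochromatic set would give $|a^Tx|\ge1.8\,\ell$, which is excluded.

Conversely, a splitting gives $x\in\{\pm\ell\}^n$ such that, for every ball,
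$$1-\|x+ta\|^2=2t(b-a^Tx)\ge\frac{t\ell}{20n}.$$
Hence $\overline B(x,2\eta)\subseteq\mathcal C_1$ for $\eta=\lambda(1-\lambda^2)/(480n^2)$, and so $\overline B(x+\eta x/\lambda,\eta)\subseteq\mathcal D_r$. ∎

## 3. An Application

Suppose a target is known to be within range $R$ of each of the stations $c^1,\dots,c^m$. We model its position by a uniform random point $\mathbf x$ of $\mathcal C_1$, assumed to have interior points. Theorem 2.11 estimates the probability that the target is at least $r\ge R$ away from a polyhedron $\mathcal M$. The error is relative, even when this event is exponentially rare. If the whole of $\mathcal C_1$ is far enough, the distance also obeys every distributional inequality valid for linear functions on $n$-dimensional convex bodies.

**Theorem 3.1.** *Let $d(\mathcal M,\mathcal C_1)>R$. Then $\varphi(\mathbf x)$ has the same law as the first coordinate of a uniform point of some convex body in $\mathbb R^n$. In particular, $r\mapsto\mathbb P(\varphi(\mathbf x)\ge r)^{1/n}$ is concave on $[\underline\rho,\overline\rho]$, and*
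$$\Big(\frac n{n+1}\Big)^n\le\mathbb P\big(\varphi(\mathbf x)\ge\mathbb E\,\varphi(\mathbf x)\big)\le1-\Big(\frac n{n+1}\Big)^n .$$

*Proof.* By Theorem 2.4, the set
$$\big\{(\rho,\xi)\in[\underline\rho,\overline\rho]\times\mathbb R^{n-1}\ \big|\ \|\xi\|\le A(\rho)^{1/(n-1)}\big\}$$
is convex. The first coordinate of a uniform point of its closure has density proportional to $A$, and by (1.1) so does $\varphi(\mathbf x)$. The concavity claim is the Brunn–Minkowski inequality for the parts of this body in the half-spaces $\{\rho\ge r\}$. The two bounds follow from Grünbaum's theorem [10]: a closed half-space containing the centroid of a convex body contains at least the fraction $(n/(n+1))^n$ of its volume. ∎

## 4. Conclusion and future work

Beyond distance $R$, the distance to a convex set slices an intersection of hyper-disks of radius $R$ with the same concavity as a linear function, and the volume it cuts off can be approximated efficiently. Below $R$ the concavity can fail and the approximation is NP-hard. We have not optimized the running time. It would be useful to know whether a random walk run directly on $\mathcal D_r$ mixes rapidly for all $r\ge R$, and to determine the equality cases in Theorem 2.4.
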